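\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{property}{Property}
\renewcommand{\theproperty}{\Alph{property}}
\newcommand{\uhat}{\widehat u}
\newcommand{\Basin}{\mathcal B}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}

\begin{document}
\title{Diversity in Red Queen Dynamics:\\ Sharp Rates and Individual Species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two haploid species that reproduce sexually under weak selection and compete in a zero-sum game. Rabani, Schulman and Sinclair showed that, if the game has no pure Nash equilibrium, the combined entropy of the two species exceeds a positive threshold for an infinite total time. If it has no strict pure equilibrium, they showed that the time integral of the entropy diverges. Their theorem gives no rates, and it does not say which species is diverse.

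We determine both worst-case rates. With no pure equilibrium, the time spent above a fixed threshold up to time $T$ is $\Omega(\log T)$. With no strict pure equilibrium, the integrated entropy is $\Omega(\log\log T)$. The first bound is attained on an open set of initial populations, and the second along a sequence of times on a specially constructed trajectory. We also show that a zero duality gap does not keep the entropy bounded away from zero, which answers a question of the same authors.

Our main result concerns the species separately. In every regular game, a class that contains almost all games, almost every trajectory either converges to a strict pure equilibrium or makes \emph{each} species diverse for time $\Omega(\log T)$. In the latter case the integrated entropies of the two species agree to within a factor $O(\log T)$.
\end{abstract}

\section{Introduction}

When selection is weak relative to recombination, the genotype distribution of a sexual population stays close to a product distribution~\cite{Nagylaki}, and its allele frequencies follow the \emph{replicator dynamics}~\cite{HofSig}. The genes then behave like players of a coordination game who learn by multiplicative weight updates~\cite{CLPV}. If fitnesses are fixed, this process typically ends in a monoculture~\cite{KPT,MPP}, so it cannot explain the diversity of natural populations. Piliouras and Schulman~\cite{PilSch} proposed to let fitnesses vary through competition with a second species.

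In their model, species $A$ has $n$ genes and species $B$ has $m$ genes, each with alleles $0$ and $1$. When genotypes $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$ meet, the genes of $A$ receive $u(x,y)$ and those of $B$ receive $-u(x,y)$. Put $N=n+m$, let $z=(p,q)\in[0,1]^N$ list the frequencies of allele $1$, and let $\uhat$ be the multilinear extension of $u$. The dynamics, named the \emph{Red Queen dynamics} in~\cite{RSS}, is
\begin{equation}\label{eq:dyn}
\dot z_i=z_i(1-z_i)\,g_i(z),\qquad
g_i=\begin{cases}\partial_i\uhat&\text{if gene $i$ belongs to $A$,}\\ -\partial_i\uhat&\text{if gene $i$ belongs to $B$.}\end{cases}
\end{equation}
Initial states are always taken in $(0,1)^N$. A corner of the cube is a \emph{pure Nash equilibrium} if no gene gains by switching its allele, and it is \emph{strict} if every gene loses by doing so.

Diversity is measured by the entropy $H(z)=H(p)+H(q)$, the sum of the binary entropies of the coordinates. For a trajectory of~\eqref{eq:dyn} we write
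\[
D(T)=\int_0^T H(z(t))\,dt,\qquad \Theta^\varepsilon(T)=\bigl|\{t\in[0,T]:H(z(t))\ge\varepsilon\}\bigr|,
\]
so that $D\ge\varepsilon\Theta^\varepsilon$. We define $D_A,\Theta_A^\varepsilon$ and $D_B,\Theta_B^\varepsilon$ in the same way from $H(p)$ and $H(q)$. Rabani, Schulman and Sinclair~\cite{RSS} considered three successively weaker properties of a game.

\begin{property}\label{pA} On every trajectory, $\liminf_{t\to\infty}H(z(t))>0$.\end{property}
\begin{property}\label{pB} On every trajectory, $\Theta^\varepsilon(T)\to\infty$ for some $\varepsilon>0$.\end{property}
\begin{property}\label{pC} On every trajectory, $D(T)\to\infty$.\end{property}

With two phenotypes per species, and under nondegeneracy assumptions, almost every orbit is periodic~\cite{PilSch} and so retains its diversity. With three phenotypes, Property~\ref{pA} can fail although no pure equilibrium exists~\cite[Theorem~1]{RSS}. The main theorem of~\cite{RSS} has three parts. Property~\ref{pB} holds if there is no pure equilibrium. Property~\ref{pC} holds if there is no strict one. If there is a strict one, then $D(\infty)<\infty$ on a set of initial states of positive measure. To our knowledge this is the strongest diversity guarantee available for general $u$. Related work on multiplayer games shows that only strict equilibria can be asymptotically stable~\cite{Flokas} and identifies the stable cycles of pure profiles~\cite{BigPap}, but these results do not bound the entropy along a general trajectory.

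The theorem of~\cite{RSS} leaves open how fast diversity must accumulate. It also allows one species to remain a monoculture forever while the other supplies all of the entropy. We address both points.

The second point requires a genericity condition. The \emph{landscapes} of $u$ are the functions $\uhat(\cdot,y)$ and $-\uhat(x,\cdot)$ that one species faces when the other is a monoculture. For a landscape $f$ and a point $p$ of its domain, let $I=\{i:0<p_i<1\}$. Call $p$ a \emph{rest point} if $\partial_if(p)=0$ for all $i\in I$. We say that $u$ is \emph{regular} if the Hessian $(\partial_i\partial_jf(p))_{i,j\in I}$ is nonsingular at every rest point with $I\ne\emptyset$ of every landscape (compare~\cite{SMK}). Almost every game is regular. For $n,m\le2$, regularity just means that there are no \emph{ties}, that is, switching a single allele always changes $u$.

We begin with examples that limit what a general theorem can promise. Recall that the \emph{duality gap}~\cite{SchulVaz} of $u$ is $\min_q\max_p\uhat-\max_p\min_q\uhat$.

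\begin{theorem}\label{thm:examples}
There exist games of each of the following kinds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item A regular game with no pure Nash equilibrium, in which $D(T)=O(\log T)$ for a nonempty open set of initial states.
\item A game with no pure Nash equilibrium and zero duality gap, in which $D(T)=O(\log T)$ for a nonempty open set of initial states. In particular, Property~\ref{pA} fails in this game.
\item A game with no strict pure Nash equilibrium, having a trajectory on which $D(T)=O(\log\log T)$ along an unbounded sequence of times $T$.
\end{enumerate}
\end{theorem}

Part~(ii) gives a negative answer to the question, raised in~\cite[Section~5]{RSS}, of whether a zero duality gap yields Property~\ref{pA}. Parts~(i) and~(iii) turn out to be the worst cases. The next theorem shows this, and it implies all three parts of the main theorem of~\cite{RSS}. Let $\Basin$ be the set of initial states whose trajectories converge to a strict pure Nash equilibrium.

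\begin{theorem}\label{thm:rates}
For every game $u$ there are $\varepsilon,c>0$ such that the following hold, where $C$ depends on $u$ and $z(0)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $u$ has no pure Nash equilibrium, then every trajectory satisfies $\Theta^\varepsilon(T)\ge c\log T-C$ for all $T\ge1$.
\item If $z(0)\notin\Basin$, as is always the case when $u$ has no strict pure Nash equilibrium, then $D(T)\ge c\log\log T-C$ for all $T\ge3$. Moreover, $D(T)\ge c\log T-C$ for an unbounded set of~$T$.
\item $D(\infty)<\infty$ if and only if $z(0)\in\Basin$. The set $\Basin$ is open, and it is nonempty if $u$ has a strict pure Nash equilibrium.
\end{enumerate}
\end{theorem}

Our main result shows that, in regular games, diversity typically returns to both species.

\begin{theorem}\label{thm:main}
For every regular game $u$ there are $\varepsilon,c,C>0$ such that the following hold for almost every initial state outside $\Basin$ and all sufficiently large $T$ (depending on that state).
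\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Each species has entropy at least $\varepsilon$ throughout some unit subinterval of $[T,CT]$, and
\[\min\{\Theta_A^\varepsilon(T),\Theta_B^\varepsilon(T)\}\ge c\log T.\]
\item $D_A(T)\le C\,\Theta_B^\varepsilon(T)\log T$ and $D_B(T)\le C\,\Theta_A^\varepsilon(T)\log T$. In particular, $D_A(T)$ and $D_B(T)$ are within a factor $O(\log T)$ of each other.
\end{enumerate}
\end{theorem}

The rate in part~(i) is optimal by Theorem~\ref{thm:examples}(i). The theorem becomes false if regularity is dropped, or if ``almost every'' is replaced by ``every'' (Remark~\ref{rem:necessary}).

\medskip\noindent{\bf Interpretation of Results:}
An advantageous allele that is rare at time $t$ recovers in time $O(t)$, whereas a neutral one may need time exponential in $t$. This difference accounts for the two rates in Theorem~\ref{thm:rates}. Theorem~\ref{thm:main} uses the fact that the genes of a species share one payoff. While $B$ is nearly a monoculture, $A$ climbs an almost fixed landscape, and it can stay diverse only by lingering at a saddle. In a regular game a typical trajectory lingers only briefly, so neither species can stay diverse for long without the other.

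\medskip\noindent{\bf Organization of the Paper:}
Section~\ref{sec:prelim} introduces logit coordinates and the basic facts about regular games. Sections~\ref{sec:examples}, \ref{sec:rates} and~\ref{sec:main} prove the three theorems in order; the last two of these sections do not depend on Section~\ref{sec:examples}. Section~\ref{sec:disc} contains remarks and open problems.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. Let $\sigma(w)=1/(1+e^{-w})$, and define the \emph{logit} $w_i$ of gene $i$ by $z_i=\sigma(w_i)$. Then~\eqref{eq:dyn} reads $\dot w_i=g_i(z)$. Since $g_i$ does not depend on $z_i$, this vector field has zero divergence, and the flow preserves Lebesgue measure in $w$. This fact is classical; see~\cite{HofSig,Flokas}.

Let $h(w)=H(\sigma(w))$ be the entropy of a gene with logit $w$. We will use the elementary bounds
\begin{equation}\label{eq:h}
\sigma'(w)\le\sigma(-|w|)\le h(w)\le(1+|w|)e^{-|w|},\qquad
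H(\mu)\le\psi\log(e/\psi)\quad(0\le\mu\le\psi\le1).
\end{equation}
In particular $h$ is integrable. Hence a gene whose logit moves monotonically at speed at least $s>0$ accumulates entropy $O(1/s)$, however long the motion lasts.

\begin{lemma}\label{lem:regular}
Almost every game is regular. A regular game has no ties, and each of its landscapes has finitely many rest points. If $n,m\le2$, every game without ties is regular.
\end{lemma}

\begin{proof}
Fix a landscape $f$ and an open face of its cube, with free coordinates $I$. By Sard's theorem, for almost every $a\in\mathbb R^I$ the function $f+\sum_{i\in I}a_ip_i$ has only nondegenerate critical points on that face. Fubini's theorem gives the first assertion. Nondegenerate critical points form a discrete semialgebraic set, and such a set is finite. On an edge the Hessian is zero, so the regularity condition there says exactly that the edge is not a tie. On a two-dimensional face the Hessian is constant with zero diagonal. If it is singular at a rest point, then $f$ is constant on the face, which gives a tie.
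\end{proof}

\section{Proof of Theorem~\ref{thm:examples}}\label{sec:examples}

\subsection{A planar oscillator}

All three examples are built from an outward spiral. The geometric slowing of orbits near an attracting heteroclinic cycle is well known~\cite{MayLeo,Gaun}, and it was observed numerically in~\cite{RSS}. We need a version with error terms.

\begin{lemma}\label{lem:osc}
Let $0<a\le\frac12$ and $\rho=\frac{1+a}{1-a}$. There is an $L_*$ with the following property. Suppose that
\begin{equation}\label{eq:osc}
\dot X=aP+Q,\qquad \dot Y=aQ-P,\qquad X(0)=0,\quad Y(0)\ge L_*,
\end{equation}
where $P(t),Q(t)\in[-1,1]$ are continuous, have the signs of $X(t),Y(t)$ respectively, and satisfy $1-|P|\le6e^{-|X|}$ and $1-|Q|\le6e^{-|Y|}$. Then:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The point $(X,Y)$ visits the quadrants in clockwise order, crossing the axes at times $0=\tau_0<\tau_1<\cdots$, where $\tau_k=\Gamma\rho^k+O(k)$ for some $\Gamma>0$.
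\item Up to an additive constant, $|X(t)|$ is at least half the distance from $t$ to the nearest zero of $X$, and likewise for $Y$. Also $|X(t)|+|Y(t)|=\Omega(t)$.
\item If $J$ is a subinterval of a \emph{quarter turn} $[\tau_k,\tau_{k+1}]$ and $|\dot E|\le\frac18$ on $J$, then $\int_Jh(X+E)\,dt$ and $\int_Jh(Y+E)\,dt$ are bounded by a constant depending only on $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both speeds are at most $\frac32$. If $|Y|\ge4$ then $|Q|\ge\frac34$, so
\begin{equation}\label{eq:speed}
|Y|\ge4\quad\Longrightarrow\quad \dot X\text{ has the sign of }Y\text{ and }|\dot X|\ge\tfrac14 .
\end{equation}
Similarly, if $|X|\ge4$ then $\dot Y$ has the sign of $-X$ and $|\dot Y|\ge\frac14$.

Let $L=Y(0)\ge16$. On $[0,8]$ we have $Y\ge4$, hence $X\ge0$, hence $\dot X\ge\frac34$. Thus $X(8)\ge6$. From then on, while $Y\ge0$, we have $\dot X\ge\frac34a$ and $\dot Y\le-\frac14$. So $Y$ has a first zero $\tau_1$, with $X(t)\ge\frac34at$ on $[0,\tau_1]$ and $Y(t)\ge\frac14(\tau_1-t)$ on $[8,\tau_1]$. The integrals of $1-P$ and $1-Q$ over $[0,\tau_1]$ are therefore bounded independently of $L$. Integrating~\eqref{eq:osc} gives
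\begin{equation}\label{eq:quarter}
X(t)=(1+a)t+O(1),\qquad Y(t)=(1-a)(\tau_1-t)+O(1)\qquad(0\le t\le\tau_1).
\end{equation}
Hence $\tau_1=L/(1-a)+O(1)$ and $X(\tau_1)=\rho L+O(1)$. The latter exceeds $\frac{1+\rho}2L$ if $L_*$ is large.

The equations are invariant under $(X,Y,P,Q)\mapsto(-Y,X,-Q,P)$, so the argument repeats in each quadrant. The distances $L_k$ from the origin at times $\tau_k$ tend to infinity and satisfy $L_{k+1}=\rho L_k+O(1)$. Thus $L_k=\Gamma'\rho^k+O(1)$ with $\Gamma'>0$, and summing the durations gives~(a). Part~(b) follows from~\eqref{eq:quarter} and~(a). For~(c), note from~\eqref{eq:quarter} that $|Y|\ge4$ on each quarter turn, apart from an end interval of bounded length. On the remainder, \eqref{eq:speed} shows that $X+E$ is monotone with speed at least $\frac18$. The proof for $Y$ is the same.
\end{proof}

\subsection{Two games with logarithmic growth}

For part~(i) we use the game of~\cite[Section~3]{RSS}, which goes back to~\cite{SchulVaz,KPV}. It has $n=m=2$ and, with $\delta_i=2z_i-1=\tanh(w_i/2)$, it is given by
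\[
\uhat_0=\tfrac14\bigl[(\delta_1+\delta_2)(\delta_3+\delta_4)+\delta_1\delta_2-\delta_3\delta_4\bigr].
\]
The payoff depends only on the numbers $|x|,|y|\in\{0,1,2\}$ of ones in the two genotypes. We display it next to a matrix $M$, indexed in the same way, that is needed for part~(ii):
\[
u_0=\begin{pmatrix}1&\frac12&-1\\[2pt]-\frac12&0&-\frac12\\[2pt]-1&\frac12&1\end{pmatrix},\qquad
M=\begin{pmatrix}0&1&-2\\-1&0&1\\2&-1&0\end{pmatrix}.
\]
Switching one allele moves to an adjacent row or column. By inspection, $u_0$ has no pure equilibrium and no ties, so it is regular by Lemma~\ref{lem:regular}.

Put $X=\frac12(w_1+w_2)$, $Y=\frac12(w_3+w_4)$, $P=\frac12(\delta_1+\delta_2)$ and $Q=\frac12(\delta_3+\delta_4)$. These satisfy the differential equations~\eqref{eq:osc} with $a=\frac12$. Since $\dot w_1-\dot w_2=-\frac12(\delta_1-\delta_2)$, the difference $|w_1-w_2|$ is nonincreasing, and so is $|w_3-w_4|$. Start with both differences below $2$, with $X=0$, and with $Y>L_*$. Then $w_1,w_2$ stay within $1$ of $X$. Hence $P$, which has the sign of $X$, satisfies $1-|P|\le2e^{1-|X|}\le 6e^{-|X|}$. The same holds for $Q$ and $Y$, so Lemma~\ref{lem:osc} applies. By its part~(b) and~\eqref{eq:h}, each quarter turn contributes $O(1)$ to $D$, and therefore $D(T)=O(\log T)$. Our starting points form an open piece of the hyperplane $X=0$, on which $\dot X>0$. Their trajectories thus sweep out an open set. This proves part~(i).

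For part~(ii), give each species two new genes, with genotypes $x^\circ,y^\circ\in\{0,1\}^2$, and set
\[
u=2M_{|x^\circ|,|y^\circ|}+(1-|x^\circ|)(1-|y^\circ|)\,u_0(x,y).
\]
Under the uniform distribution, $|x^\circ|$ has law $(\frac14,\frac12,\frac14)$. Every column of $M$ has mean zero under this law, and so does $1-|x^\circ|$. Thus the uniform strategy of $A$ earns $0$ against every opponent. The same is true for $B$, so the duality gap is zero.

Switching a new gene changes the first term of $u$ by at least $2$ in absolute value, and the second by at most $1$. The preferences of the new genes are therefore those given by $M$. In $M$, only the entry $(0,0)$ admits no profitable move to an adjacent row or column. On the face $x^\circ=y^\circ=00$ we have $u=u_0$, so $u$ has no pure equilibrium.

On that face each new gene has $g_i\le-1$, whatever the frequencies of the old genes. If the four new frequencies start small enough, they therefore decay exponentially and contribute $O(1)$ to $D$. The old genes follow the vector field of $u_0$ multiplied by $(1-p^\circ_1-p^\circ_2)(1-q^\circ_1-q^\circ_2)\in[\frac12,1]$. This is a time change by a bounded factor, so part~(ii) follows from part~(i).

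\subsection{Realizing polynomial systems as games}

For part~(iii) we first design a differential equation and then turn it into a game. Embeddings of this general kind, for the replicator dynamics of matrix games, appear in~\cite{AFP}. The next lemma also controls the entropy and the pure equilibria. Given polynomials $G_1,\dots,G_k$ on $[0,1]^k$, call a corner $v$ \emph{stable} if $(2v_i-1)G_i(v)>0$ for all $i$.

\begin{lemma}\label{lem:embed}
Suppose that $G_1,\dots,G_k$ have no stable corner. Then there are an integer $r$ and a game with no strict pure Nash equilibrium such that every solution of $\dot z_i=z_i(1-z_i)G_i(z)$, with each coordinate repeated $2r$ times, is a trajectory of~\eqref{eq:dyn}.
\end{lemma}

\begin{proof}
Take $r\ge2$ larger than all the degrees. The genes have frequencies $p_{ij}$ in $A$ and $q_{ij}$ in $B$, for $i\le k$ and $j\le r$. The \emph{diagonal} consists of the states with $p_{ij}=q_{ij}=z_i$ for all $i,j$. Obtain a multilinear polynomial $G_{ij}(p)$ from $G_i$ by replacing each power $z_l^s$ with a product of $s$ distinct variables $p_{lj'}$ having $j'\ne j$. For a large constant $\Lambda$, put
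\begin{gather*}
\uhat=\sum_{i,j}(p_{ij}-q_{ij})G_{ij}(p)-\Lambda\sum_i\Phi_i+\Lambda^2\sum_i\Psi_i,\\
\Phi_i=\sum_{j<l}(p_{ij}-q_{ij})(p_{il}-q_{il}),\qquad
\Psi_i=\sum_{j<l}(p_{ij}-p_{il})(q_{ij}-q_{il}).
\end{gather*}
This polynomial is multilinear, so it defines a game. On the diagonal the gradients of $\Phi_i$ and $\Psi_i$ vanish, and $\partial\uhat/\partial p_{ij}=-\partial\uhat/\partial q_{ij}=G_i(z)$. This gives the assertion about trajectories. It also shows that a diagonal corner could be a strict equilibrium only if it were stable.

Now take a corner off the diagonal, and write $p_{i*},q_{i*}\in\{0,1\}^r$ for its $i$th blocks. We have $\partial\Psi_i/\partial p_{ij}=rq_{ij}-\sum_lq_{il}$, and symmetrically with $p,q$ exchanged. So if $q_{i*}$ is nonconstant, some gene of $A$ can raise $\Psi_i$ by at least $1$, unless $p_{i*}=q_{i*}$. If $p_{i*}$ is nonconstant, some gene of $B$ can lower $\Psi_i$ by at least $1$, unless $q_{i*}$ is the complement of $p_{i*}$. Each exception makes both blocks nonconstant, and the two exceptions are incompatible. Hence, for large $\Lambda$, a corner with a nonconstant block is not an equilibrium.

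If all blocks are constant, then $p_{i*}\ne q_{i*}$ for some $i$. Switching $p_{i1}$ leaves $\Psi_i=0$ and lowers $\Phi_i$ by $r-1$, which profits $A$ when $\Lambda$ is large.
\end{proof}

\subsection{A system with rare pauses}

We run two oscillators with incommensurable growth rates. On the rare occasions when they cross an axis almost simultaneously, a further gene makes both of them pause for an exponentially long time. We first describe the oscillators in an internal time $\tau$, with primes denoting $d/d\tau$.

Let $(X,Y)$ solve~\eqref{eq:osc} with $P=\tanh(X/2)$, $Q=\tanh(Y/2)$ and $\rho=3$, that is, $a=\frac12$. Let $(X^\circ,Y^\circ)$ be defined likewise with $\rho=3^\beta$, where $\beta=1/\sqrt2$. By Lemma~\ref{lem:osc}, the zeros of $X$ and $X^\circ$ are
\begin{equation}\label{eq:zeros}
\zeta_k=\Gamma\,9^k+O(k),\qquad \zeta^\circ_l=\Gamma^\circ9^{\beta l}+O(l).
\end{equation}
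For a parameter $\omega\in[1,2]$ chosen below, put $\tX(\tau)=X^\circ(\omega\tau)$ and $\tY(\tau)=Y^\circ(\omega\tau)$. Define a width $\Delta(\tau)$ by
\[
\Delta'=\kappa\bigl(\sigma(X+\Delta)-\sigma(X)\bigr),\qquad\Delta(0)=1,
\]
where $0<\kappa\le\frac18$. Then $0<\Delta'\le\frac18$.

\begin{claim}\label{cl:width}
If $\kappa$ is small enough, there is a $\nu>0$ such that $\tau^\nu\le\Delta(\tau)\le\tau^{1/4}$ for all large $\tau$.
\end{claim}

\begin{proof}
We have $(\log\Delta)'=\kappa\int_0^1\sigma'(X+s\Delta)\,ds$. By~\eqref{eq:h} and Lemma~\ref{lem:osc}(c), each quarter turn adds $O(\kappa)$ to $\log\Delta$, which gives the upper bound. By that bound and Lemma~\ref{lem:osc}(b), each function $X+s\Delta$ with $0\le s\le1$ crosses $[-1,1]$ between any two consecutive late zeros of $Y$. Its speed is at most $2$, so each such half turn adds $\Omega(\kappa)$ to $\log\Delta$.
\end{proof}

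Fix such a $\kappa$. The six \emph{base genes} have logits $X$, $X+\Delta$, $Y$, $\tX$, $\tX+\Delta$ and $\tY$. By Lemma~\ref{lem:osc}(c), their total entropy $H_0$ satisfies
\begin{equation}\label{eq:base}
\int_0^{\tau}H_0(s)\,ds=O(\log\tau).
\end{equation}
Real time $t$ is tied to internal time by $\tau(0)=0$ and
\[
\frac{d\tau}{dt}=\psi:=1-\prod_{j=1}^5\sigma(\ell_j),\qquad
(\ell_1,\dots,\ell_5)=(-X,\;X+\Delta,\;-\tX,\;\tX+\Delta,\;F).
\]
Here $F=X+\Delta/2+\theta$ is the logit of a seventh gene, and $\theta=t-\tau\ge0$ is the accumulated delay. We have
\begin{equation}\label{eq:psi}
\max_j\sigma(-\ell_j)\le\psi\le\sum_je^{-\ell_j},\qquad
0\le\theta'=\frac{1-\psi}{\psi}\le\min_je^{\ell_j}.
\end{equation}
In particular $\psi\ge\sigma(X)$, so $\tau\to\infty$ as $t\to\infty$.

The $\tau$-derivatives of $X,Y,\tX,\tY,\Delta$ are polynomials in the seven frequencies, and so is $\psi$. Moreover
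\begin{equation}\label{eq:F}
\dot F=\psi\,(X'+\Delta'/2)+1-\psi .
\end{equation}
Hence, in real time, the seven genes solve a polynomial system of the form in Lemma~\ref{lem:embed}. This system has no stable corner. Indeed, at a corner $\psi\in\{0,1\}$. If $\psi=0$, then $\dot X=0$. If $\psi=1$, then $\dot X$ has the sign of $Q$ and $\dot Y$ has the sign of $-P$, where $P,Q\in\{\pm1\}$; stability would require both $P=Q$ and $Q=-P$. By Lemma~\ref{lem:embed}, it suffices to prove the bound of part~(iii) for these seven genes.

\subsection{Choosing the pauses}

Let $W=\{\tau:\min_{j\le4}\ell_j(\tau)\ge-3\}$. On $W$ both $|X|$ and $|\tX|$ are at most $\Delta+3$. Put $b_k=\zeta_k^{1/4}$ and $J_k=[\zeta_k-3b_k,\zeta_k+3b_k]$. We consider only large $k$, for which these intervals are disjoint. By Lemma~\ref{lem:osc}(b) and Claim~\ref{cl:width}, they cover all but a bounded part of $W$. Call $k$ a \emph{meeting} if $J_k$ intersects $W$. Since speeds are bounded, Lemma~\ref{lem:osc}(b) shows that at a meeting
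\begin{equation}\label{eq:meeting}
|X|,|\tX|=O(b_k)\quad\text{and}\quad|Y|,|\tY|=\Omega(b_k^4)\quad\text{throughout }J_k.
\end{equation}
The bounds on $X$ and $Y$ hold for all large $k$, whether or not $k$ is a meeting.

\begin{claim}\label{cl:sparse}
If $k<K$ are meetings, then $b_k=O(K^{1/3})$.
\end{claim}

\begin{proof}
At a meeting, Lemma~\ref{lem:osc}(b) gives $\omega\zeta_k=\zeta^\circ_l+O(b_k)$ for some $l$. By~\eqref{eq:zeros},
\[k-\beta l=\log_9\bigl(\Gamma^\circ/(\omega\Gamma)\bigr)+O(b_k^{-3}).\]
Subtracting this from the corresponding relation for $K$ gives $|j-\beta j'|=O(b_k^{-3})$, where $j=K-k$ and $j'$ is an integer. But $|j^2-\beta^2j'^2|\ge\frac12$, so $|j-\beta j'|=\Omega(1/K)$.
\end{proof}

For large even $K$ we have $Y\ge4$ on $J_K$, so $X'\ge\frac14$ there by~\eqref{eq:speed}. Hence $X+\Delta/2$ has a unique zero $s_K\in J_K$. Put $\Delta_K=\Delta(s_K)$; by Claim~\ref{cl:width}, $\log\Delta_K=\Omega(K)$. Neither $s_K$ nor $\Delta_K$ depends on $\omega$. Call $K$ \emph{good} if
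\[
-\tfrac23\Delta_K<\tX(s_K)<-\tfrac13\Delta_K .
\]

\begin{claim}\label{cl:good}
For some $\omega\in[1,2]$ there are infinitely many good $K$.
\end{claim}

\begin{proof}
For each $K$, goodness is an open condition on $\omega$. By Baire's theorem, it is enough to approximate any $\omega_0\in(1,2)$ by parameters that have arbitrarily large good indices. As $\beta$ is irrational, \eqref{eq:zeros} provides pairs $(K,l)$ tending to infinity, with $K$ even, such that $\zeta^\circ_l/\zeta_K\to\omega_0$. By Lemma~\ref{lem:osc}(b) and~\eqref{eq:speed}, $X^\circ$ takes the value $-\Delta_K/2$ at some time $s^\circ=\zeta^\circ_l+O(b_K)$. Then $K$ is good for $\omega=s^\circ/s_K$, and these parameters tend to $\omega_0$.
\end{proof}

\subsection{The accumulated entropy}

Fix $\omega$ as in Claim~\ref{cl:good}, and let $K$ be large and good. Put $\tau^\pm=s_K\pm\Delta_K/100$. At $s_K$ we have $\ell_1,\dots,\ell_4\ge\Delta_K/3$, and these functions have $\tau$-derivatives at most $4$ in absolute value. They are therefore at least $\Delta_K/4$ on $[\tau^-,\tau^+]$. This interval thus lies in $W$, hence in $J_K$, and $K$ is a meeting. With~\eqref{eq:meeting} we obtain
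\begin{equation}\label{eq:deep}
\text{all six base logits have absolute value at least }\Delta_K/4\text{ on }[\tau^-,\tau^+].
\end{equation}
We bound $\int H\,dt=\int(H/\psi)\,d\tau$ in three phases.

\medskip\noindent\emph{Phase I: before $J_K$.}
Set aside a bounded initial interval, which contributes $O(1)$, and the intervals $J_k$ of the earlier meetings. What remains consists of $O(K)$ intervals, each disjoint from $W$ and contained in a quarter turn of $(X,Y)$. On these, \eqref{eq:psi} and~\eqref{eq:h} give $\psi\ge\frac12$, $\theta'\le e^{-3}<\frac1{16}$ and $\theta'\le2H_0$. In particular $F=X+E$ with $|E'|\le\frac18$. By~\eqref{eq:base} and Lemma~\ref{lem:osc}(c), these intervals contribute $O(K)$ to $D$ and $O(K)$ to $\theta$.

Now let $k<K$ be a meeting. On $J_k$ we have $\psi\ge e^{-O(b_k)}$, by~\eqref{eq:psi} and~\eqref{eq:meeting}. Each of the five genes appearing in $\psi$ has an allele of frequency $\sigma(-\ell_j)\le\psi$, so its entropy is at most $\psi\log(e/\psi)$. The other two genes have entropy $e^{-\Omega(b_k^4)}$. Hence $H/\psi=O(b_k)$, and $J_k$ contributes $O(b_k^2)$ to $D$ and $e^{O(b_k)}$ to $\theta$. The $b_k$ grow geometrically, so by Claim~\ref{cl:sparse} these contributions total $O(K^{2/3})$ and $e^{O(K^{1/3})}$ respectively. At the left end of $J_K$ we therefore have $D=O(K)$ and $\theta=o(\Delta_K)$.

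\medskip\noindent\emph{Phase II: from the left end of $J_K$ to $\tau^-$.}
While $\tau\in J_K$, equation~\eqref{eq:F} gives $\dot F\ge\frac14$, and hence $F'\ge\frac14$. So the seventh gene contributes $O(1)$ to $D$ during this phase and the next. In this phase $X+\Delta/2\le-\Delta_K/400$. As long as $F\le0$, the bounds $\theta'\le e^F$ and $F'\ge\frac14$ allow $\theta$ to grow by at most $4$. Thus $F\le-\Delta_K/400+o(\Delta_K)$, and $F$ cannot reach zero during the phase. Consequently $\psi\ge\frac12$, and the base genes contribute $O(K)$ by~\eqref{eq:base}.

\medskip\noindent\emph{Phase III: the pause.}
Let $t^-$ and $t^*$ be the real times at which $\tau=\tau^-$ and $\tau=s_K$, and put $T_K=t^-+e^{\Delta_K/8}$. We have $F(t^*)=\theta\ge0$. From time $t^*$ until $\tau$ reaches $\tau^+$, \eqref{eq:psi} gives
\[
\psi\le4e^{-\Delta_K/4}+e^{-(t-t^*)/4}.
\]
So in the $e^{\Delta_K/8}$ units of real time after $t^*$, internal time advances by at most $5<\Delta_K/100$. Hence $\tau\in[\tau^-,\tau^+]$ throughout $[t^-,T_K]$. By~\eqref{eq:deep} and~\eqref{eq:h}, the base genes contribute $O(\Delta_Ke^{-\Delta_K/8})=o(1)$ during this period.

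\medskip
Altogether $D(T_K)=O(K)$, while $\log\log T_K\ge\log(\Delta_K/8)=\Omega(K)$. This proves part~(iii), and with it Theorem~\ref{thm:examples}.\qed

\section{Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

In this section and the next we assume $|u|\le1$. This costs only a rescaling of time, which changes the constants. (An interval of any fixed length can replace the unit interval in~\eqref{eq:far} below, at the price of a smaller constant.) Then $|g_i|\le2$ and $|\partial_jg_i|\le4$. Put
\[R(t)=1+\|w(0)\|_\infty+2t.\]
At time $t$, all logits are at most $R(t)-1$ in absolute value, and all allele frequencies are at least $e^{-R(t)}$.

Let $d(z)=\sum_i\min\{z_i,1-z_i\}$ be the $\ell_1$ distance to the nearest corner. By~\eqref{eq:h}, $H\ge d$. By~\eqref{eq:dyn}, $\log d$ changes at rate at most $2$. Hence, for any $\eta>0$,
\begin{equation}\label{eq:far}
d(z(t))\ge\eta\quad\Longrightarrow\quad H(z)\ge e^{-2}\eta\ \text{ throughout }[t,t+1].
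\end{equation}
The same holds with $p$ or $q$ in place of $z$.

For a corner $v$, write $\mu_i=|z_i-v_i|$ and $g_i^v=(1-2v_i)g_i$, so that $\dot\mu_i=\mu_i(1-\mu_i)g^v_i(z)$. The number $g^v_i(v)$ is what gene $i$ gains by switching at $v$. Let $\alpha\le2$ be the least nonzero value of $|g_i^v(v)|$ over all $i$ and $v$, or $1$ if there is none. Put $\gamma=\alpha/8$ and $K_0=1+4/\alpha$. We say that $z$ is \emph{near} $v$ if $\|z-v\|_1\le\gamma$. In that case
\begin{equation}\label{eq:lip}
|g_i^v(z)-g_i^v(v)|\le4d(z)\le\alpha/2 .
\end{equation}
On a time interval throughout which $d\le\gamma$, the trajectory is near a single corner.

Parts~(a) and~(b) of the following lemma, like~\eqref{eq:far}, follow the arguments of~\cite{RSS}, where the quadratic slowness of neutral alleles is also used. Parts~(c) and~(d) are the estimates that produce the iterated logarithm.

\begin{lemma}\label{lem:corner}
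Suppose that the trajectory is near $v$ throughout $[s,t]$, and let $S=D(t)-D(s)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $v$ is not an equilibrium, then $R(t)\le K_0R(s)$.
\item If $v$ is a strict equilibrium, then $z(0)\in\Basin$ and $D(\infty)<\infty$.
\item If $v$ is an equilibrium and $d(z(t))=\gamma$, then $S\ge\frac14\log(1+4\gamma(t-s))$.
\item If $v$ is an equilibrium that is not strict, then $t-s\le e^{R(s)+5S}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:lip}, the logit of some $\mu_i$ increases at rate at least $\alpha/2$. It starts above $-R(s)$ and remains negative, so $t-s\le2R(s)/\alpha$.

(b) Near $v$ we have $\dot\mu_i\le-\alpha\mu_i/4$ for all $i$. The trajectory therefore stays near $v$ and converges to it exponentially fast.

(c) By~\eqref{eq:lip}, $g_i^v\le4d$ for all $i$, so $\dot d\le4d^2$. Integrating backwards from $t$ gives $d(z(t'))\ge(\gamma^{-1}+4(t-t'))^{-1}$ for $t'\in[s,t]$. Now integrate $H\ge d$.

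(d) Some $i$ has $g^v_i(v)=0$. By~\eqref{eq:lip}, $\log\mu_i$ changes at rate at most $4d\le4H$. Thus $H\ge\mu_i\ge e^{-R(s)-4S}$ throughout $[s,t]$, and $t-s\le Se^{R(s)+4S}\le e^{R(s)+5S}$.
\end{proof}

Define \emph{epochs} $[t_k,t_{k+1}]$ by $R(t_k)=(K_0+3)^kR(0)$, and call $[t_k,t_{k+1}-1]$ the \emph{core} of the $k$th epoch. Since $R\ge1$, the core has length at least $t_k$, and $R(t_{k+1}-1)>K_0R(t_k)$. Call an epoch \emph{active} if $d\ge\gamma$ somewhere in its core. By~\eqref{eq:far}, an active epoch contains a unit interval on which $H\ge\varepsilon:=e^{-2}\gamma$. By Lemma~\ref{lem:corner}(a), the core of an inactive epoch is spent near an equilibrium.

If there is no pure equilibrium, every epoch is active. The interval $[0,T]$ contains $\log T/\log(K_0+3)-O(1)$ epochs, and part~{\bf(i)} follows.

For part~{\bf(ii)}, we first show that the logarithmic bound still holds whenever the trajectory is away from the corners.

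\begin{claim}\label{cl:exit}
There is a $c_1>0$, depending only on $u$, such that $D(s)\ge c_1\log R(s)-O(1)$ whenever $d(z(s))\ge\gamma$.
\end{claim}

\begin{proof}
We may assume that $s$ is large. The interval $[\sqrt s,s]$ contains $\frac12\log s/\log(K_0+3)-O(1)$ epochs. If they are all active, we are done. Otherwise some core of length at least $\sqrt s$ is spent near an equilibrium. After this core, $d$ first reaches $\gamma$ no later than time $s$. Lemma~\ref{lem:corner}(c) then gives $D(s)\ge\frac14\log(1+4\gamma\sqrt s)$.
\end{proof}

Suppose that $z(0)\notin\Basin$. Given $T$, let $s$ be the last time in $[0,T]$ at which $d\ge\gamma$, or $0$ if there is none. In either case, Claim~\ref{cl:exit} gives
\begin{equation}\label{eq:Rs}
R(s)=O\bigl(e^{D(T)/c_1}\bigr).
\end{equation}
If $s=T$, or if $[s,T]$ is spent near a corner that is not an equilibrium, then $R(T)\le K_0R(s)$, and so $D(T)\ge c_1\log T-O(1)$. Otherwise $[s,T]$ is spent near an equilibrium, which is not strict by Lemma~\ref{lem:corner}(b). Then Lemma~\ref{lem:corner}(d) and $s\le e^{R(s)}$ give
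\begin{equation}\label{eq:last}
\log T\le1+R(s)+5D(T).
\end{equation}
By~\eqref{eq:Rs}, the right side is $O(e^{D(T)/c_1})$. In all cases, then, $D(T)\ge c_1\log\log T-O(1)$.

If $d\ge\gamma$ at arbitrarily large times, the second assertion of part~(ii) is Claim~\ref{cl:exit}. If not, $s$ is eventually independent of $T$. Then $R(T)\le K_0R(s)$ fails for large $T$, so~\eqref{eq:last} applies and gives $D(T)\ge\frac15\log T-O(1)$.

Finally, Lemma~\ref{lem:corner}(b) shows that $z(0)\in\Basin$ exactly when the trajectory enters the open $\ell_1$ ball of radius $\gamma$ around some strict equilibrium, and that $D(\infty)<\infty$ in this case. Together with part~(ii), this proves part~{\bf(iii)}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $u$ be regular. By symmetry it suffices to study the periods during which $B$ is close to a monoculture. We show that during such a period $A$ makes boundedly many visits to rest points of its landscape, and that visits to mixed rest points are short. Write $\mathcal N_r(z^*)$ for the set of states within $\ell_\infty$ distance $r$ of $z^*$.

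\subsection{Time spent near a saddle}

A mixed rest point is unstable because its Hessian has zero diagonal; this observation is used in~\cite{KPT,MPP}. Instability alone is not enough here, since the trajectory may return to the same saddle infinitely often and stay longer each time. We control all the returns by combining a standard cone estimate with the preservation of volume.

\begin{lemma}\label{lem:saddle}
Let $z^*=(p^*,y)$, where $y\in\{0,1\}^m$ and $p^*\notin\{0,1\}^n$ is a rest point of $\uhat(\cdot,y)$. There are $r,C>0$ such that, for almost every initial state and all sufficiently large $T$, every time interval that begins by time $T$ and is spent in $\mathcal N_r(z^*)$ has length at most $C\log T$.
\end{lemma}

\begin{proof}
Let $I$ be the set of mixed coordinates of $p^*$, and let $J$ consist of all other genes of both species. In logit coordinates, the Jacobian of the vector field has entries $\partial_jg_i(z)\,z_j(1-z_j)$. These extend continuously to the closed cube, and at $z^*$ the columns indexed by $J$ vanish. Rescale the logits by
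\[\xi_i=\sqrt{p^*_i(1-p^*_i)}\;w_i\quad(i\in I),\qquad \xi_j=\kappa w_j\quad(j\in J),\]
with $\kappa>0$ to be chosen. The Jacobian at $z^*$ becomes
\[
\begin{pmatrix}S&0\\ O(\kappa)&0\end{pmatrix},\qquad
S_{ij}=\sqrt{p_i^*(1-p_i^*)\,p_j^*(1-p_j^*)}\;\partial_i\partial_j\uhat(z^*).
\]
The matrix $S$ is symmetric, has zero trace, and is nonzero by regularity. It therefore has positive eigenvalues; let $\lambda$ be the least of them. Extend $S$ by zeros to an $N\times N$ matrix, and let $\Pi$ be the orthogonal projection onto the sum of its positive eigenspaces.

Choose first $\kappa$ and then $r$ so small that the Jacobian is within $\lambda/4$ of $S$ in operator norm throughout $\mathcal N_r(z^*)$, and that the coordinates $\xi_i$, $i\in I$, are bounded there. In the coordinates $\xi$, the set $\mathcal N_r(z^*)\cap(0,1)^N$ is a product of intervals, so it is convex.

Let $E_\ell$ be the set of points $\xi$ whose trajectories stay in $\mathcal N_r(z^*)$ during $[0,\ell]$. By convexity, the difference $\chi$ of two such trajectories satisfies $|\dot\chi-S\chi|\le\frac\lambda4|\chi|$. Put $V=|\Pi\chi|^2-|\chi-\Pi\chi|^2$, so that $|\chi|^2=2|\Pi\chi|^2-V$. Then
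\[
\dot V\ \ge\ 2\lambda|\Pi\chi|^2-\tfrac\lambda2|\chi|^2\ =\ \lambda|\Pi\chi|^2+\tfrac\lambda2V\ \ge\ \tfrac{3\lambda}2V .
\]
If $\chi(0)$ lies in the range of $\Pi$, it follows that $V(\ell)\ge e^{\lambda\ell}|\chi(0)|^2$. On the other hand $V(\ell)\le|\Pi\chi(\ell)|^2=O(1)$, because $\Pi$ involves only the coordinates in $I$. So $E_\ell$ meets each line parallel to a fixed vector in the range of $\Pi$ in a set of diameter $O(e^{-\lambda\ell/2})$. By Fubini's theorem, for $k\ge1$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\bigl(E_\ell\cap\{\|w\|_\infty\le3k\}\bigr)=O\bigl(k^{N-1}e^{-\lambda\ell/2}\bigr).
\end{equation}

For integers $k\ge1$, put $\ell_k=2(N+1)\lambda^{-1}\log k$. If $\|w(0)\|_\infty\le k$, then $\|w(k)\|_\infty\le3k$. The flow preserves volume, so by~\eqref{eq:vol} the initial states with $\|w(0)\|_\infty\le k$ and $\xi(k)\in E_{\ell_k}$ have volume $O(k^{-2})$. By the Borel--Cantelli lemma, for almost every initial state there is a $k_0$ such that $\xi(k)\notin E_{\ell_k}$ for all $k\ge k_0$. (Null sets are the same in the coordinates $\xi$ and $z$.)

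If such a trajectory spends $[s,t]$ in $\mathcal N_r(z^*)$, then $t<k+\ell_k$ for $k=\max\{k_0,\lceil s\rceil\}$. Hence $t-s\le k_0+1+\ell_k$. When $s\le T$ and $T$ is large, this is at most $3(N+1)\lambda^{-1}\log T$.
\end{proof}

\subsection{The dynamics against a near-monoculture}

By Lemma~\ref{lem:regular} there are finitely many pairs $(p^*,y)$ with $p^*$ a rest point of $\uhat(\cdot,y)$; these include all the corners. Fix $r\le\gamma/N$ so small that their neighborhoods $\mathcal N_r(p^*,y)$ are disjoint, and that Lemma~\ref{lem:saddle} applies to each pair that is not a corner.

\begin{lemma}\label{lem:itinerary}
There are constants $\eta,M,C_1>0$ such that any bounded time interval on which $d(q)\le\eta$ can be divided into at most $M$ subintervals, each of which either has length at most $C_1$ or is spent in one of the sets $\mathcal N_r(p^*,y)$.
\end{lemma}

\begin{proof}
We will take $\eta\le r$, so that $q$ stays within $\ell_1$ distance $\eta$ of a single genotype $y$. It suffices to find constants for each $y$. Let $f=\uhat(\cdot,y)$ and
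\[G(p)=\sum_ip_i(1-p_i)(\partial_if(p))^2 .\]
The zeros of $G$ are exactly the rest points of $f$. For the genes of $A$ we have $|g_i(p,q)-\partial_if(p)|\le4\eta$ and $|\partial_if|\le2$. Therefore
\begin{equation}\label{eq:climb}
\tfrac{d}{dt}f(p)\ge G(p)-2n\eta .
\end{equation}
Measure distances in $\ell_\infty$. For $\varrho\le r/2$, let $G_\varrho>0$ be the minimum of $G$ over the points at distance at least $\varrho$ from every rest point. Choose $\varrho<r/2$ so that $|f-f(p^*)|<rG_{r/2}/4$ within distance $\varrho$ of each rest point $p^*$. Then choose $\eta\le r$ with $2n\eta\le G_\varrho/2$.

A \emph{visit} to $p^*$ begins when $p$ comes within distance $\varrho$ of $p^*$, and lasts until this distance equals $r$ or the interval ends. Each visit is spent in $\mathcal N_r(p^*,y)$. Outside the visits, \eqref{eq:climb} shows that $f$ increases at rate at least $G_\varrho/2$. As $|f|\le1$, each gap before, between or after the visits has length at most $4/G_\varrho$.

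Suppose that a visit to $p^*$ is followed by a visit to $p^{**}$. Consider the period from the last moment of the first visit at which $p$ is at distance $\varrho$ from $p^*$ to the start of the second visit. During it $p$ is at distance at least $\varrho$ from all rest points, so $f$ increases. This period includes a passage from distance $r/2$ to distance $r$ from $p^*$. The passage takes time at least $r$, since $|\dot p_i|\le\frac12$, and during it $f$ increases at rate at least $G_{r/2}/2$. The total gain is thus at least $rG_{r/2}/2$, and the choice of $\varrho$ gives $f(p^{**})>f(p^*)$. No rest point is therefore visited twice, which bounds the number of visits and gaps.
\end{proof}

\subsection{Diversity of each species}

Fix an initial state outside $\Basin$ and outside the finitely many null sets of Lemma~\ref{lem:saddle}. Call a time interval \emph{quiet} if $d(q)\le\eta$ throughout it. Lemma~\ref{lem:itinerary} divides a quiet interval into at most $M$ pieces, of three types:
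\begin{enumerate}
\item pieces of length at most $C_1$;
\item pieces spent in $\mathcal N_r(p^*,y)$ with $p^*$ mixed;
\item pieces spent in $\mathcal N_r(v)$ for a corner $v$.
\end{enumerate}
In the third case the trajectory is near $v$ in the sense of Section~\ref{sec:rates}, because $Nr\le\gamma$. This corner is not an equilibrium. Indeed, without ties every pure equilibrium is strict, and Lemma~\ref{lem:corner}(b) would put $z(0)$ in $\Basin$.

We now prove part~{\bf(i)}. A piece that starts at a sufficiently large time $s$ ends by time $2K_0s$. This is clear for the first type; it follows from Lemma~\ref{lem:saddle} for the second, and from Lemma~\ref{lem:corner}(a) for the third. So for large $T$, a quiet interval starting at $T$ ends by time $(2K_0)^MT$. Put $C_2=(2K_0)^M+2$. Then $d(q)>\eta$ somewhere in $[T,C_2T-1]$. By~\eqref{eq:far}, we have $H(q)\ge\varepsilon:=e^{-2}\eta$ on a unit subinterval of $[T,C_2T]$. Applying this to the intervals $[C_2^k,C_2^{k+1}]$ gives $\Theta_B^\varepsilon(T)\ge\log T/(2\log C_2)$ for all large $T$.

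For part~{\bf(ii)}, we first bound $\int H(p)\,dt$ over a quiet subinterval of $[0,T]$, where $T$ is large. A piece of the first type contributes $O(1)$. A piece of the second type contributes $O(\log T)$, by Lemma~\ref{lem:saddle}. On a piece of the third type, the absence of ties and~\eqref{eq:lip} make every logit monotone with speed at least $\alpha/2$, so the contribution is $O(1)$. A quiet interval therefore contributes $O(\log T)$, with a constant depending only on $u$.

Divide $[0,\lfloor T\rfloor]$ into unit intervals, and let $k$ be the number that are not quiet. Since $\log d(q)$ changes at rate at most $2$, we have $H(q)\ge\varepsilon$ throughout each of these. Hence $k\le\Theta_B^\varepsilon(T)$. The remaining unit intervals merge into at most $k+1$ quiet intervals. Since $H(p)\le n\log2$,
\[
D_A(T)\le(k+1)\bigl(n\log2+O(\log T)\bigr)=O\bigl(\Theta_B^\varepsilon(T)\log T\bigr),
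\]
where we used $\Theta_B^\varepsilon(T)\ge1$ from part~(i). Exchanging the two species and taking the weaker of the two sets of constants finishes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:necessary}
\textnormal{Neither restriction in Theorem~\ref{thm:main} can simply be removed. Both games below have no pure equilibrium, as one checks directly.}

\textnormal{For regularity, take $n=1$ and $m=2$. Let the columns of $u$ for $y=00,01,10,11$ be $(0,0)$, $(2,-1)$, $(-1,2)$ and $(3,3)$. Close to the state $p=\frac12$, $q=(0,0)$, both genes of $B$ have $g_j\le-\frac14$, while $|\dot p|=O(\|q\|_1)$. So $q$ decays exponentially, and $D_B(\infty)<\infty$, for an open set of initial states.}

\textnormal{For the null set, take $n=2$ and $m=1$. Let $u(x,0)=(-1)^{|x|}$ and $u(x,1)=1-(-1)^{|x|}$. This game has no ties, so it is regular. If $p(0)=(\frac12,\frac12)$, then $p$ never moves and the logit of $q$ decreases at rate $1$. Again $D_B(\infty)<\infty$.}
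\end{remark}

\section{Discussion}\label{sec:disc}

We end with some comments and questions.
\begin{enumerate}
\item The proofs of Theorems~\ref{thm:rates} and~\ref{thm:main} do not use the zero-sum condition. They apply unchanged when each species has its own payoff function, with landscapes defined from that function. Competition matters because it can remove the pure equilibria.
\item The trajectory in Theorem~\ref{thm:examples}(iii) is finely tuned, and the restriction to a sequence of times is forced by Theorem~\ref{thm:rates}(ii). We do not know whether the rate $\log\log T$ can occur on a set of initial states of positive measure. It does require ties: without them, every epoch of a trajectory starting outside $\Basin$ is active.
\item We do not know whether the factor $\log T$ in Theorem~\ref{thm:main}(ii) is needed, or whether regularity can be weakened to the absence of ties when a species has three or more genes.
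\item Theorem~\ref{thm:examples}(ii) excludes the duality gap as a criterion for Property~\ref{pA}, even when the uniform strategy is optimal for both species. Finding a natural sufficient condition beyond the setting of~\cite{PilSch} remains an interesting problem.
\end{enumerate}

\end{document}
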